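# The Range of Initialization Shape: Diagonal Linear Networks Minimize Infinitely Divisible Rate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit bias of gradient flow depends on the scale of the initialization and on its shape, that is, on the relative sizes of the layers. We determine which regularizers these choices can produce in diagonal linear networks of arbitrary depth and width. In every such network, each coordinate of the implicit regularizer is the Cramér rate function of an infinitely divisible distribution. Conversely, networks of depth three approximate every finite, strictly convex regularizer of this form. This requires unbalanced shapes: with balanced initialization the range is smaller, and it shrinks strictly with every further layer. As consequences, no depth, width or initialization approximates the $\ell_p$ bias for $1<p<2$, and no unbiased initialization that treats the coordinates alike recovers a sparse vector that basis pursuit misses on generic data.

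## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. The most complete description of this implicit bias is a function $Q$ such that gradient flow returns the interpolating predictor with the smallest $Q$.

Diagonal linear networks are the main family for which such a function is known at finite initialization. Woodworth et al. (2020) showed that the initialization scale moves $Q$ between the $\ell_1$ and $\ell_2$ norms. Azulay et al. (2021) untied the layers and identified a second control, the initialization *shape*. In their two-layer diagonal model, however, shape and scale enter $Q$ through one number per coordinate, so both move the regularizer along the same curve.

Deeper and wider networks have arbitrarily many shape parameters, and one might expect them to reach every separable convex regularizer. General reparameterizations are very flexible. Every smooth mirror flow is a reparameterized gradient flow (Li et al., 2022), and coordinate-wise reparameterizations induce the $\ell_p$ norms with $1<p<2$ (Amid & Warmuth, 2020; Chou et al., 2023). For networks, Dai et al. (2021) studied the corresponding design question under explicit weight decay. We are not aware of an earlier answer for the implicit bias.

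**Our Contributions:** We find exactly how far initialization can move the bias of a diagonal network.

- At every depth, width and initialization, the regularizer is a sum of rate functions of infinitely divisible laws. For generic initialization we give these laws explicitly (Section 4).
- There is no other restriction. A separable, strictly convex regularizer is a limit of network biases if and only if it has this form, and depth three suffices (Section 5).

The characterization also settles what shape can and cannot add.

- We determine the smaller range of balanced initialization at each depth $D\ge3$ (Section 6).
- Depth three and width $O(\log^2(1/\varepsilon))$ reproduce the regularizer of any unbiased diagonal network to accuracy $\varepsilon$ (Section 6).
- For exact sparse recovery, tuning a common unbiased initialization cannot improve on the rich limit of the two-layer model (Section 7).

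## 2 Preliminaries and Setup

The samples are the columns of $\mathbf X\in\mathbb R^{d\times N}$ and the labels are $\mathbf y\in\mathbb R^N$. All datasets are realizable, meaning that $\mathbf X^\top\mathbf w=\mathbf y$ has a solution. A *diagonal network* computes $\tilde{\mathbf w}^\top\mathbf x$, where

$$\tilde w_i=\sum_{j=1}^{m_i}\ \prod_{l=1}^{D_{ij}}u_{ijl}.\tag{1}$$

The weights $u_{ijl}$ follow gradient flow on $\mathcal L=\frac1{2N}\|\mathbf X^\top\tilde{\mathbf w}-\mathbf y\|^2$. The initialization is regarded as part of the network.

Each product in (1) is a *chain*. Its *scale* is the absolute value of the initial product, and its *shape* is the list of ratios between its initial magnitudes. The *width* is $\max_i m_i$, and the network has *depth* $D$ if every chain has $D$ factors. A network is

- *balanced* if the weights within each chain start with equal magnitudes;
- *unbiased* if the chains of each coordinate come in pairs whose initializations differ by the sign of one weight;
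- *uniform* if all coordinates have the same chains and initial values.

A minus sign in front of a chain can be absorbed into one weight. Thus (1) includes the model $\mathbf u_+\circ\mathbf v_+-\mathbf u_-\circ\mathbf v_-$ of Azulay et al. (2021). After a rescaling of time, it also includes the tied model $\mathbf u_+^D-\mathbf u_-^D$.

**Rate functions.** A real random variable $Z$ has cumulant function $\Lambda_Z(\mu)=\log\mathbb Ee^{\mu Z}$ and rate function $I_Z(w)=\sup_\mu\{\mu w-\Lambda_Z(\mu)\}$. It is *infinitely divisible* if, for every $n$, it is distributed as a sum of $n$ i.i.d. variables.

We use the Lévy–Khintchine theorem in the following form (Sato, 1999, Theorems 8.1, 25.3 and 25.17). Let $\Lambda$ be a $C^2$ function on an open interval $J\ni0$, with $\Lambda(0)=0$. Then $\Lambda$ agrees on $J$ with the cumulant function of an infinitely divisible law if and only if

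$$\Lambda''(\mu)=\int_{\mathbb R}e^{\mu z}\rho(dz)\qquad(\mu\in J)\tag{2}$$

for a finite nonnegative measure $\rho$. The law and $\rho$ are unique. We call $\rho$ the *Kolmogorov measure*. Note that (2) is preserved by sums and by the rescaling $\Lambda\mapsto c\Lambda(\cdot/c)$, for $c>0$.

## 3 Background: Deriving the Implicit Bias from a Link Function

Consider a chain with initial weights $u_1,\dots,u_D$. Let $U(\mu)$ be the maximal solution of

$$U_l'=\prod_{k\ne l}U_k,\qquad U_l(0)=u_l,$$

and put $\beta=\prod_lU_l$. Since $(U_l^2)'=2\beta$ for every $l$, differences of squared weights are conserved (Du et al., 2018). Write

$$\delta_l=u_l^2-\min_ku_k^2,\qquad S=\min_kU_k^2,\qquad P(s)=\prod_{l=1}^D(s+\delta_l).$$

Then $U_l^2=S+\delta_l$, and

$$S'=2\beta,\qquad\beta^2=P(S),\qquad\beta'=P'(S)\ge0,\qquad\kappa(\mu):=\int_0^\mu\beta=\frac{S(\mu)-S(0)}2.\tag{3}$$

The *link* $\varphi_i$ of coordinate $i$ is the sum of the functions $\beta$ of its chains, on their common open interval $J_i$. Along gradient flow, $\tilde w_i(t)=\varphi_i(\mu_i(t))$, where $\boldsymbol\mu(t)=-\int_0^t\nabla_{\tilde{\mathbf w}}\mathcal L$.

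If $\varphi_i$ does not take both signs, the network cannot fit one of the single samples $(\mathbf e_i,\pm1)$. We exclude such networks throughout. The mirror descent argument (Gunasekar et al., 2018; Azulay et al., 2021) then gives the following.

**Lemma 1.** *Each $\varphi_i$ is an increasing bijection from $J_i$ onto $\mathbb R$. Let $q_i(w)=\int_{\varphi_i(0)}^w\varphi_i^{-1}$. On every dataset, gradient flow converges and*

$$\tilde{\mathbf w}(\infty)=\arg\min_{\mathbf w}\sum_iq_i(w_i)\quad\text{s.t.}\quad\mathbf X^\top\mathbf w=\mathbf y.$$

We include a proof in Appendix F. The lemma reduces our question to finding which functions can be links.

## 4 Diagonal Linear Networks of Any Depth and Shape

**Previous Results:** For the unbiased two-layer model, Theorem 1 of Azulay et al. (2021) gives the regularizer

$$q_k(w)=\frac12\int_0^w\operatorname{arcsinh}\frac{2z}{\sqrt k}\,dz.$$

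At larger depth, Woodworth et al. (2020) treat tied weights, and Yun et al. (2021) treat initializations with one zero layer and all other layers equal. Zhao et al. (2026) obtain modified $\ell_1$ norms in the limit of vanishing scale. For one deep chain per coordinate and generic initialization, Labarrière et al. (2024) prove that a mirror potential exists, and ask for an explicit description of it.

**Our Results:** All of these regularizers share a positivity property.

**Theorem 1.** *For every chain, $\kappa$ agrees on its interval with the cumulant function of an infinitely divisible random variable. Let $Z_i$ be the sum of independent such variables, one for each chain of coordinate $i$. Then on every dataset,*

$$\tilde{\mathbf w}(\infty)=\arg\min_{\mathbf w}\sum_{i=1}^dI_{Z_i}(w_i)\quad\text{s.t.}\quad\mathbf X^\top\mathbf w=\mathbf y.$$

For generic initialization the variable is explicit. Suppose that $D\ge3$ and that the initial magnitudes are distinct, ordered so that $0=\delta_1<\dots<\delta_D$. Define

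$$T=\int_0^\infty\frac{ds}{2\sqrt{P(s)}},\qquad\tau(s)=\int_s^0\frac{dz}{2\sqrt{-P(z)}}\quad(-\delta_2\le s\le0),$$

$$\omega=\tau(-\delta_2),\qquad\lambda_n=\frac{\pi n}\omega,\qquad A_n=\int_{-\delta_2}^0\sin\big(\lambda_n\tau(s)\big)\,ds.$$

**Proposition 1.** *For such a chain, $A_n>0$ for every $n\ge1$. The function $\beta$ has a unique zero $\mu_0$, its interval is $(\mu_0-T,\mu_0+T)$, and on this interval*

$$\beta(\mu)=\frac1\omega\sum_{n\ge1}A_n\sinh\big(\lambda_n(\mu-\mu_0)\big).\tag{4}$$

*Hence the variable of the chain is $\sum_{n\ne0}\lambda_nN_n$, where the $N_n$ are independent Poisson variables with means $A_{|n|}e^{-\lambda_n\mu_0}/(2\pi|n|)$. For $D=3$ we have $A_n=\pi\lambda_n^2/(2\sinh\lambda_nT)$.*

The proofs appear in Appendix A. The dynamics (3) becomes periodic for imaginary $\mu$, and the main step is to show that the resulting Fourier coefficients $A_n$ are all positive. At depth three, (4) is the classical expansion of the derivative of the Weierstrass function. From depth five onward the integrals are hyperelliptic. We obtain the sign by moving a contour onto a curve along which the integrand has one sign.

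Some special cases are familiar. The function $q_k$ is the rate function of $2(N_+-N_-)$, for independent Poisson variables of mean $\sqrt k/8$. The link between $\cosh$ potentials and Poisson large deviations is well known (Mielke et al., 2014). Balanced deep chains give the Poisson–gamma laws of the Tweedie family (Jørgensen, 1987), and Letac (2016) studies exponential families built from elliptic functions. What is new in Theorem 1 is that positivity holds for every depth and shape.

**Chains must not share weights.** Consider the coordinate $a(b+uv)$, initialized at $a=1$, $b=-10/9$, $u=v=1/3$. Differentiating it along its own gradient field gives

$$\varphi'(0)=\frac{20}9,\qquad\varphi''(0)=-\frac{40}9,\qquad\varphi'''(0)=\frac{700}{81}.$$

Thus $\varphi'(0)\varphi'''(0)<\varphi''(0)^2$. By Cauchy–Schwarz, $\varphi'$ cannot have the form (2). So Theorem 1 fails once two chains may share a single weight.

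## 5 The Attainable Regularizers

A *separable regularizer* is a function $Q(\mathbf w)=\sum_iq_i(w_i)$ in which each $q_i:\mathbb R\to\mathbb R$ is strictly convex and attains the minimum value $0$. We do not assume differentiability.

**Definition 1.** A class of networks *attains* $Q$ if it contains a sequence of networks, chosen independently of the data, whose learned predictors converge on every dataset to the minimizer of $Q$ subject to $\mathbf X^\top\mathbf w=\mathbf y$.

Depth, width and initialization may all vary along the sequence.

**Theorem 2.** *Let $d\ge2$. For a separable regularizer $Q$, the following are equivalent.*

1. *Diagonal networks attain $Q$.*
2. *Each $q_i$ is the rate function of an infinitely divisible law.*
3. *Diagonal networks of depth three attain $Q$.*

*Statement 2 already follows from convergence on datasets with one sample. If every $q_i$ is even, the networks in statement 3 can be chosen unbiased. Depth three cannot be replaced by depth at most two.*

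The proof appears in Appendix B, together with that of the following gap in the possible growth rates.

**Corollary 1.** *Let $q$ be a coordinate of an attainable regularizer, with $d\ge2$. Then $q$ is real-analytic and $q''>0$. Either $q$ is quadratic, or $q(w)=O(|w|\log|w|)$ as $w\to+\infty$ or as $w\to-\infty$.*

This excludes $|w|^p$ for every $p\in(1,\infty)\setminus\{2\}$, the smoothings $(w^2+\varepsilon)^{p/2}-\varepsilon^{p/2}$ for the same $p$, and the elastic net. Among even non-quadratic regularizers, the two-layer function $q_k$ already has the fastest possible growth.

The obstruction is visible on one fixed dataset. Train any uniform network on the sample $\mathbf x=(0,1,2,3)$ with label $36$. By Lemma 1, the learned predictor is $(\varphi(0),\varphi(\lambda),\varphi(2\lambda),\varphi(3\lambda))$ for some $\lambda$. By (2), its consecutive differences are

$$\Delta_j=\int e^{j\lambda z}\,\frac{e^{\lambda z}-1}z\,\rho(dz),\qquad j=0,1,2.$$

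The fraction has constant sign, so Cauchy–Schwarz gives $\Delta_1^2\le\Delta_0\Delta_2$. The minimum $\ell_{3/2}$-norm interpolator is $(0,1,4,9)$, with differences $1,3,5$. An $\ell_\infty$ error $\varepsilon\le3/2$ therefore requires $(3-2\varepsilon)^2\le(1+2\varepsilon)(5+2\varepsilon)$. Hence every uniform network misses this interpolator by at least $1/6$.

## 6 The Effect of Initialization Shape and Scale

The construction behind Theorem 2 gives scale and shape separate roles. For $\alpha z>0$, initialize a chain of depth three at

$$u_1=u_2=\sqrt{\frac\alpha{Cz}},\qquad u_3=Cz.\tag{5}$$

Its scale is $|\alpha|$ for every $C>0$. As $C\to\infty$, its rescaled link tends to $\alpha e^{z\mu}$, which corresponds to Poisson jumps of size $z$ at rate $\alpha/z$. The large layer selects the jump size, and the scale then selects the rate. At depth two the jump size is always $\pm2$, which explains why shape and scale have the same effect there.

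### 6.1 Balanced Initialization

Let $G_a$ be a gamma variable with shape parameter $a$ and unit scale, and put $a_D=2+\frac2{D-2}$.

**Theorem 3.** *Let $d\ge2$ and $D\ge3$. Balanced networks of depth $D$ attain a separable regularizer $Q$ if and only if each $q_i$ is an infinitely divisible rate function whose Kolmogorov measure has the form*

$$\int\operatorname{Law}(\theta G_{a_D})\,\nu(d\theta)$$

*for a finite nonnegative measure $\nu$ on $\mathbb R$. These classes decrease strictly with $D$, and none contains the two-layer regularizer $\sum_iq_k(w_i)$.*

The proof appears in Appendix C. Thus arbitrary widths and scales cannot compensate for a balanced shape.

### 6.2 How Many Shapes Are Needed

For an unbiased coordinate, the link is odd and $\rho$ is symmetric, so

$$\varphi(\mu)=\int\frac{\sinh(z\mu)}z\,\rho(dz).\tag{6}$$

Every such link is a superposition of a linear term and dilates of the two-layer link $\frac{\sqrt k}2\sinh2\mu$. Few terms are needed, whatever the size of the original network.

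**Theorem 4.** *Let $q$ be the regularizer of a coordinate of any unbiased network, let $B>0$, and let $0<\varepsilon<1/2$. There is an unbiased coordinate of depth three and width $O(\log^2(1/\varepsilon))$ whose regularizer $\tilde q$ satisfies*

$$\sup_{|w|\le B}|c\,\tilde q(w)-q(w)|\le\varepsilon\,q(B)$$

*for some $c>0$. The constant in the width bound is absolute.*

The proof appears in Appendix D.

## 7 Sparse Regression

If $\mathbf w^*$ is the unique minimum $\ell_1$-norm interpolator, the two-layer model recovers it as $k\to0$ (Woodworth et al., 2020; Azulay et al., 2021). Matt & Stöger (2025) give tight rates for this limit in tied networks.

Other convex regularizers can succeed where the $\ell_1$ norm fails. For the sample $\mathbf x=(3,2,1)$ with label $8$, the elastic net $\sum_i(|w_i|+w_i^2/2)$ returns $(2,1,0)$, whereas basis pursuit returns $(8/3,0,0)$. Uniform unbiased networks cannot do this, even when they are tuned with knowledge of the target.

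**Theorem 5.** *Let $\mathbf y=\mathbf X^\top\mathbf w^*$, where $\mathbf w^*$ is not a minimum $\ell_1$-norm interpolator. Suppose that no nonzero vector in $\operatorname{range}\mathbf X$ is supported inside $\operatorname{supp}\mathbf w^*$. Then there is $c=c(\mathbf X,\mathbf w^*)>0$ such that every uniform unbiased network satisfies*

$$\|\tilde{\mathbf w}(\infty)-\mathbf w^*\|\ge c.$$

*If all nonzero entries of $\mathbf w^*$ have magnitude $B$, the support assumption can be dropped, and one may take $c=\frac B2\operatorname{dist}(\operatorname{range}\mathbf X,\ \partial\|\mathbf w^*\|_1)$.*

The proof appears in Appendix E. For standard Gaussian samples, the support assumption holds almost surely when $N\le d-|\operatorname{supp}\mathbf w^*|$.

## 8 Conclusion

From depth three onward, initialization shape takes a diagonal network well beyond the one-parameter family found at depth two. Its range is exactly the class of infinitely divisible rate functions, and further layers add nothing. A separable, strictly convex bias outside this class requires a different optimizer or a different architecture. The example in Section 4 shows that sharing one weight already leaves the class, and it would be interesting to find the range of other simple patterns of sharing.

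# Appendices

## A Proofs of Proposition 1 and Theorem 1

### A.1 Positivity of the coefficients

Fix $n\ge1$ and write $\lambda=\lambda_n$. On the closed upper half-plane, with arguments in $[0,\pi]$, define

$$R(s)=\prod_l(s+\delta_l)^{1/2}=|R(s)|e^{i\Theta(s)},\qquad\Theta(s)=\frac12\sum_l\arg(s+\delta_l),\qquad F(s)=\int_0^s\frac{dz}{2R(z)}.$$

The roots of $P$ are simple, so $F$ is continuous on the closed half-plane and holomorphic inside. Integrating along the positive axis and then along a circular arc gives

$$F(s)=T+O(|s|^{1-D/2})\quad\text{uniformly as }|s|\to\infty.$$

On the real axis, $\Theta$ increases by $\pi/2$ each time $s$ passes a root from right to left. This gives the following boundary values, with $\delta_4=\infty$ if $D=3$.

| Interval | Values of $F$ |
|---|---|
| $[0,\infty)$ | real |
| $[-\delta_2,0]$ | $F=i\tau(s)$ |
| $[-\delta_3,-\delta_2]$ | $\operatorname{Im}F=\omega$ |
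| $[-\delta_4,-\delta_3]$ | $\operatorname{Re}F$ is constant |

Let

$$h(s)=\cosh\big(\lambda(F(s)-T)\big)-1=O(|s|^{2-D}).$$

The function $h$ is real on $[0,\infty)$. It is also real on $[-\delta_3,-\delta_2]$, because $\lambda\omega\in\pi\mathbb Z$. Wherever $\operatorname{Re}F=T$, it equals $\cos(\lambda\operatorname{Im}F)-1$, which is real and nonpositive. Finally,

$$\int_{-\delta_2}^0\operatorname{Im}h(s)\,ds=-\sinh(\lambda T)\,A_n.\tag{7}$$

**Depth three.** Since $F(\infty)=T$, we have $\operatorname{Re}F=T$ on $(-\infty,-\delta_3]$. So $h$ is real on the real axis outside $[-\delta_2,0]$. Also $F(s)-T\sim-s^{-1/2}$, which gives $h(s)\sim\lambda^2/(2s)$. Apply Cauchy's theorem on a large half-disc and take imaginary parts. In the limit,

$$-\sinh(\lambda T)A_n+\frac{\pi\lambda^2}2=0,$$

which is the stated formula.

**Depth at least four.** Write $s=\xi+i\eta$.

*Step 1: a curve on which $\operatorname{Re}F=T$.* For fixed $\eta>0$ we have $\partial_\xi\Theta<0$, and $\Theta$ decreases from $D\pi/2\ge2\pi$ to $0$ as $\xi$ runs over $\mathbb R$. So there are smooth functions $\xi_-(\eta)<\xi_+(\eta)$ at which $\Theta$ equals $3\pi/2$ and $\pi/2$, respectively. Moreover,

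$$\partial_\xi\operatorname{Re}F=\frac{\cos\Theta}{2|R|}.$$

This derivative is positive for $\xi>\xi_+$, and $\operatorname{Re}F\to T$ as $\xi\to\infty$. Hence $\operatorname{Re}F(\xi_++i\eta)<T$.

At $\xi_-+i\eta$ we have $F'=i/(2|R|)$, so

$$\frac d{d\eta}\operatorname{Re}F\big(\xi_-(\eta)+i\eta\big)=\operatorname{Re}\frac{i(\xi_-'+i)}{2|R|}=-\frac1{2|R|}<0.$$

The limit of $\operatorname{Re}F$ as $\eta\to\infty$ is $T$. Hence $\operatorname{Re}F(\xi_-+i\eta)>T$.

Between $\xi_-$ and $\xi_+$ we have $\partial_\xi\operatorname{Re}F<0$. Therefore there is a unique $\xi(\eta)\in(\xi_-(\eta),\xi_+(\eta))$ at which $\operatorname{Re}F=T$. It is smooth in $\eta$ by the implicit function theorem. Put $\zeta(\eta)=\xi(\eta)+i\eta$.

*Step 2: integration along the curve.* Since $h=O(|s|^{-2})$, the integral $H(s)=\int_s^\infty h(z)\,dz$ does not depend on the path. It is continuous on the closed half-plane and tends to $0$ at infinity. On the curve $h$ is real, and $\operatorname{Im}\zeta'=1$. Thus

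$$\frac d{d\eta}\operatorname{Im}H(\zeta(\eta))=1-\cos\big(\lambda\operatorname{Im}F(\zeta(\eta))\big)\ge0.$$

Along the curve $\operatorname{Re}F$ is constant and $F'\ne0$, so $\operatorname{Im}F$ is not constant. The derivative above is therefore not identically zero. Since $H(\zeta(\eta))\to0$ as $\eta\to\infty$, we conclude that

$$\lim_{\eta\downarrow0}\operatorname{Im}H(\zeta(\eta))<0.\tag{8}$$

*Step 3: the end of the curve.* As $\eta\downarrow0$, we have $\Theta(\xi+i\eta)\to0$ for fixed $\xi>0$, and $\liminf\Theta(\xi+i\eta)\ge2\pi$ for fixed $\xi<-\delta_4$. Since $\pi/2<\Theta(\zeta(\eta))<3\pi/2$, the curve has an accumulation point $\xi_*\in[-\delta_4,0]$.

By continuity, $\operatorname{Re}F(\xi_*)=T$. As $\operatorname{Re}F=0$ on $[-\delta_2,0]$, this forces $\xi_*<-\delta_2$. If $\xi_*<-\delta_3$, the last row of the table gives $\operatorname{Re}F=T$ on all of $[\xi_*,-\delta_3]$. In every case $h$ is real on $[\xi_*,-\delta_2]$. By (7) and (8),

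$$-\sinh(\lambda T)A_n=\operatorname{Im}H(\xi_*)<0.$$

Hence $A_n>0$.

### A.2 Proof of Proposition 1

The weights $U_2,\dots,U_D$ never vanish. Negating two weights does not change $\beta$, so we may take them to be positive. Then

$$U_1'=\prod_{l\ge2}(U_1^2+\delta_l)^{1/2}.$$

Thus $U_1$ has a unique zero $\mu_0$, and it blows up at $\mu_0\pm T$. The function $S_0(v)=S(\mu_0+v)$ solves $S_0''=2P'(S_0)$, with $S_0(0)=S_0'(0)=0$.

Near zero, $S_0$ is holomorphic, and $\sigma(t)=S_0(it)$ solves the real problem

$$\sigma''=-2P'(\sigma),\qquad\sigma(0)=\sigma'(0)=0.$$

It follows that $\sigma'^2=-4P(\sigma)$. The polynomial $P$ is negative on $(-\delta_2,0)$ and has simple zeros at both ends. So $\sigma$ extends to an even, real-analytic, $2\omega$-periodic function. On $[0,\omega]$ it decreases from $0$ to $-\delta_2$, with inverse $\tau$.

For small $t$ we have $\beta'(\mu_0+it)=P'(\sigma(t))=-\sigma''(t)/2$. The periodic function $-\sigma''/2$ has mean zero, and its cosine coefficients are

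$$b_n=-\frac1\omega\int_0^\omega\sigma''\cos(\lambda_nt)\,dt=-\frac{\lambda_n}\omega\int_0^\omega\sigma'\sin(\lambda_nt)\,dt=\frac{\lambda_nA_n}\omega>0.$$

They decay exponentially, by analyticity. Hence

$$\beta'(\mu_0+v)=\sum_{n\ge1}b_n\cosh(\lambda_nv)\tag{9}$$

for $v$ near $0$.

Let $v_1\in(0,\infty]$ be the supremum of the real $v$ for which this series converges. By analytic continuation, (9) holds for $|v|<\min(v_1,T)$. Suppose that $v_1<T$. Then

$$\sum_nb_ne^{\lambda_nv}=2\beta'(\mu_0+v)-\sum_nb_ne^{-\lambda_nv}$$

continues analytically across $v_1$. The left side is a power series in $e^{\pi v/\omega}$ with nonnegative coefficients. By Pringsheim's theorem, such a series is singular at the positive point of its circle of convergence. This is a contradiction, so (9) holds for all $|v|<T$.

Integrating (9) gives (4). Integrating again gives

$$\kappa(\mu)=\sum_{n\ne0}\frac{A_{|n|}e^{-\lambda_n\mu_0}}{2\pi|n|}\,\big(e^{\lambda_n\mu}-1\big),$$

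which is the cumulant function of the stated Poisson sum. ∎

### A.3 Proof of Theorem 1

For $D=1$ we have $\kappa''=1$. For $D=2$,

$$\kappa''(\mu)=\tfrac12(u_1+u_2)^2e^{2\mu}+\tfrac12(u_1-u_2)^2e^{-2\mu}.\tag{10}$$

Both have the form (2). For $D\ge3$ with distinct magnitudes, Proposition 1 applies.

Any other initialization is a limit of initializations with distinct magnitudes. By continuous dependence on initial conditions, the corresponding functions $\kappa$ converge at every point of the interval of the limiting chain. Lemma 2 of Appendix F completes the claim for one chain.

Summing over chains gives $\Lambda_{Z_i}'=\varphi_i$ on $J_i$. Since $\varphi_i$ is onto $\mathbb R$, the supremum defining $I_{Z_i}(w)$ is attained at $\varphi_i^{-1}(w)$. Hence $I_{Z_i}=q_i$, and Lemma 1 applies. ∎

## B Proofs of Theorem 2 and Corollary 1

Let $q$ be a coordinate of a separable regularizer, and let $q^*$ be its convex conjugate. The open interval $J=(q'(-\infty),q'(+\infty))$ contains $0$ and every subgradient of $q$. On $J$, the function $q^*$ is finite and differentiable. Its derivative $\varphi=(q^*)'$ maps $J$ onto $\mathbb R$, and $\varphi(\mu)=w$ exactly when $\mu\in\partial q(w)$. We call $\varphi$ the link of $q$.

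**$1\Rightarrow2$.** By Lemma 3 of Appendix F, convergence on one-sample datasets gives constants $c_n>0$ such that the network links satisfy $\varphi_i^n(\mu/c_n)\to\varphi_i(\mu)$ on $J_i$. By monotonicity and bounded convergence,

$$\int_0^\mu\varphi_i^n(v/c_n)\,dv\ \longrightarrow\ q_i^*(\mu).$$

The left side has the form $c_n\Lambda_Z(\mu/c_n)$, with $Z$ infinitely divisible by Theorem 1. So it satisfies (2). By Lemma 2, $q_i^*$ agrees on $J_i$ with an infinitely divisible cumulant function $\Lambda_{Z_i}$.

For any $w$ and $\mu\in\partial q_i(w)$ we now have $\Lambda_{Z_i}'(\mu)=w$. Therefore $I_{Z_i}(w)=\mu w-q_i^*(\mu)=q_i(w)$.

**$2\Rightarrow3$.** Fix a coordinate with $q=I_Z$. Cumulant functions are convex and lower semicontinuous, so $q^*=\Lambda_Z$. By (2),

$$\varphi(\mu)=\varphi(0)+\int\frac{e^{\mu z}-1}z\,\rho(dz)\qquad(\mu\in J).$$

The integrand is continuous in $(\mu,z)$ and bounded in absolute value by $|\mu|\max(1,e^{\mu z})$. On a compact subinterval of $J$ we may therefore truncate $\rho$, and then replace it by a finitely supported measure on $\mathbb R\setminus\{0\}$, with arbitrarily small uniform error.

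The result is a constant $b$ plus a sum of exponentials. If $b\ne0$, replace it by $be^{z_0\mu}$, where $z_0$ is small and has the sign of $b$. Thus $\varphi$ is a locally uniform limit of finite sums

$$g(\mu)=\sum_j\alpha_je^{z_j\mu},\qquad\alpha_jz_j>0.\tag{11}$$

For a term $\alpha e^{z\mu}$, use the chain (5). By symmetry $U_1=U_2$. The functions $p(\mu)=CU_1^2(\mu/2C)$ and $r(\mu)=U_3(\mu/2C)/C$ satisfy

$$p'=pr,\qquad r'=\frac p{2C^3},\qquad p(0)=\frac\alpha z,\qquad r(0)=z.$$

By continuous dependence on the parameter $C^{-3}$,

$$\beta(\mu/2C)=p(\mu)r(\mu)\ \longrightarrow\ \alpha e^{z\mu}$$

locally uniformly on $\mathbb R$ as $C\to\infty$. Use the same $C$ for all terms and coordinates.

A diagonal sequence now gives depth-three networks whose rescaled links converge to the $\varphi_i$. These links eventually take both signs. By Lemma 3, the sequence attains $Q$.

If $q$ is even, replace $g(\mu)$ by $(g(\mu)-g(-\mu))/2$. The chains for $(\alpha,z)$ and $(-\alpha,-z)$ differ only in the sign of $u_3$, so the network is unbiased.

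**$3\Rightarrow1$** is immediate.

**Depth two is not enough.** By (10), a coordinate whose chains have depth at most two has a Kolmogorov measure supported on at most three points. This remains true after rescaling. Along an attaining sequence, the Laplace transforms (2) converge near $0$ by Lemma 2. So the measures converge weakly, and the limit is supported on at most three points. The depth-three chains of Proposition 1 have infinitely many atoms. ∎

**Proof of Corollary 1.** Since $\varphi$ is not constant, $\rho\ne0$. So $\varphi$ is analytic with $\varphi'>0$, and $q'=\varphi^{-1}$ has the same properties.

If $\rho$ is concentrated at $0$, then $q$ is quadratic. If $\rho([z_0,\infty))=c>0$ for some $z_0>0$, then $\varphi'(\mu)\ge ce^{z_0\mu}$ for all $\mu\ge0$ in $J$. Hence $q'(w)=O(\log w)$ as $w\to+\infty$. Mass on the negative axis gives the same bound as $w\to-\infty$. ∎

## C Proof of Theorem 3

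Write $a=a_D$. A balanced chain with initial magnitude $u>0$ has $\beta=\pm U^D$, where $U'=\pm U^{D-1}$. Solving this equation gives

$$\beta(\mu)=\operatorname{sign}(\theta)\,u^D(1-\theta\mu)^{1-a},\qquad\theta=\pm(D-2)u^{D-2},\tag{12}$$

on the interval $\theta\mu<1$. So $\beta'$ is a positive multiple of $(1-\theta\mu)^{-a}=\mathbb Ee^{\mu\theta G_a}$. A chain with $u=0$ contributes nothing.

**Necessity.** Take an attaining sequence, and rescale its links as in Lemma 3. For a fixed coordinate, their derivatives have the form $\int(1-\theta\mu)^{-a}\nu_n(d\theta)$. They converge to $\varphi'$ by Lemma 2.

Choose $r>0$ with $\pm r\in J$. For large $n$ the rescaled link is defined at $\pm r$, so $\nu_n$ is supported in $[-1/r,1/r]$. Its mass tends to $\varphi'(0)$. A weak subsequential limit $\nu$ therefore satisfies

$$\varphi'(\mu)=\int(1-\theta\mu)^{-a}\nu(d\theta)\qquad(|\mu|<r).$$

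Uniqueness of Laplace transforms gives the stated form of $\rho$.

**Sufficiency.** Since (2) is finite on the open interval $J\ni0$, the measure $\nu$ has compact support, and $\theta\mu<1$ for all $\theta\in\operatorname{supp}\nu$ and $\mu\in J$. Discretize $\nu$ and absorb the constant term as in Appendix B. This makes $\varphi$ a locally uniform limit of finite sums

$$\sum_j\alpha_j(1-\theta_j\mu)^{1-a},\qquad\alpha_j\theta_j>0.$$

For small $c>0$, take the chain (12) with parameter $c\theta_j$. Its scale $\epsilon_j$ tends to $0$ with $c$, and

$$\beta(\mu/c)=\operatorname{sign}(\theta_j)\,\epsilon_j(1-\theta_j\mu)^{1-a}.$$

Taking $\lfloor|\alpha_j|/\epsilon_j\rfloor$ copies reproduces the $j$-th term as $c\to0$. Use the same $c$ in all coordinates and apply Lemma 3.

**Strict decrease.** For $a'<a$, the variable $G_{a'}$ is distributed as $G_a$ times an independent $\operatorname{Beta}(a',a-a')$ variable. Since $a_D$ decreases with $D$, the classes are nested.

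Let $M_j=\int z^j\rho(dz)$. In the class of depth $D$, if $M_2>0$, Cauchy–Schwarz applied to $\nu$ gives

$$\frac{M_0M_4}{M_2^2}\ge\frac{(a+2)(a+3)}{a(a+1)}>1.$$

An unbiased pair of balanced chains of depth $D$ achieves equality. The lower bound increases strictly with $D$, so this pair lies outside the class of depth $D+1$. For $q_k$, the measure $\rho$ is supported on $\{\pm2\}$ and the ratio equals $1$. ∎

## D Proof of Theorem 4

We approximate on dyadic intervals, a standard device for Laplace transforms (see Gao et al., 2010). Define

$$f_z(t)=\frac{\sinh(zt)}{\sinh z},\qquad f_0(t)=t\qquad(0\le t\le1).$$

Let $M=q'(B)$. By (6), there is a probability measure $\nu$ on $[0,\infty)$ such that

$$\frac{\varphi(Mt)}B=\int f_z(t)\,\nu(dz).\tag{13}$$

Let $L$ be the power of two in $[16/\varepsilon,32/\varepsilon)$. Since $\int_0^1f_z\le1/z$, moving the mass of $(L,\infty)$ to $L$ changes (13) by at most $\varepsilon/8$ in $L^1[0,1]$.

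Split $[0,L]$ into $[0,1]$ and the intervals $(2^j,2^{j+1}]$. Around each interval take the concentric complex disc whose radius is the length of the interval. On these discs, $z\mapsto f_z(t)$ is holomorphic and bounded by an absolute constant, uniformly in $t$. For the first disc this follows from compactness, since $|z|\le3/2<\pi$. On the others $\operatorname{Re}z\ge1/2$, so $|f_z(t)|\le\coth(1/2)$. By Cauchy's estimates, the Taylor polynomial in $z$ of degree $n$ has error $O(2^{-n})$ on each interval.

By Carathéodory's theorem, the measure on each interval can be replaced by a nonnegative measure with at most $n+1$ atoms and the same moments of orders $0,\dots,n$. The total error in (13) is $O(2^{-n})$. Take $n=O(\log(1/\varepsilon))$, and move any atom at $0$ slightly to the right. We obtain a mixture $g$ of $O(\log^2(1/\varepsilon))$ functions $f_z$, all with $z>0$, within $\varepsilon/4$ of (13) in $L^1[0,1]$.

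Both $g$ and (13) are increasing bijections of $[0,1]$. Their $L^1$ distance equals that of their inverses, since each is the area between the two graphs. So the regularizer $\hat q$ with link $Bg(\mu/M)$ satisfies $|\hat q-q|\le BM\varepsilon/4$ on $[-B,B]$. By (6), $q'$ is concave on $[0,\infty)$, which gives $q(B)\ge BM/2$. Thus $|\hat q-q|\le\varepsilon q(B)/2$.

Finally, the link of $\hat q$ has the form (11), with two opposite terms per atom. As $C\to\infty$, the chains (5) give $2C\tilde q\to\hat q$ uniformly on $[-B,B]$. ∎

## E Proof of Theorem 5

Suppose that uniform unbiased networks produce predictors $\mathbf w^n\to\mathbf w^*$. Note that $\mathbf w^*\ne0$. By Lemma 1, $w_i^n=\varphi^n(\mu_i^n)$ for some $\boldsymbol\mu^n\in\operatorname{range}\mathbf X$, which is nonzero for large $n$. Put

$$\mathbf v^n=\frac{\boldsymbol\mu^n}{\|\boldsymbol\mu^n\|_\infty},\qquad g_n(t)=\varphi^n\big(\|\boldsymbol\mu^n\|_\infty t\big).$$

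As in (13), $g_n=\int f_z\,\nu_n(dz)$, where the masses $g_n(1)=\|\mathbf w^n\|_\infty$ of the measures $\nu_n$ are bounded. Pass to a subsequence with $\mathbf v^n\to\mathbf v\in\operatorname{range}\mathbf X$ and $\|\mathbf v\|_\infty=1$.

By the support assumption, $v_j\ne0$ for some $j$ with $w_j^*=0$. Set $t_0=|v_j|/2$. For large $n$ we have $g_n(t_0)\le|w_j^n|$, which tends to $0$. Since $f_z(t_0)$ has a positive minimum on each interval $[0,L]$, it follows that $\nu_n([0,L])\to0$ for every $L$.

For fixed $t<1$, we have $f_z(t)\to0$ as $z\to\infty$. Hence $g_n(t)\to0$ for every $t\in[0,1)$.

If $w_i^*\ne0$, then $g_n(|v_i^n|)\to|w_i^*|>0$, which forces $v_i=\operatorname{sign}w_i^*$. So $\mathbf v$ belongs to both $\operatorname{range}\mathbf X$ and $\partial\|\mathbf w^*\|_1$. This is the optimality condition for basis pursuit, and it contradicts the hypothesis.

For the last claim, put $\psi(t)=q'(Bt)/q'(B)$. This function is odd, increasing, and concave on $[0,\infty)$, with $\psi(1)=1$. So $\min(t,1)\le\psi(t)\le\max(t,1)$ for $t\ge0$. For every real $t$, it follows that

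$$|\psi(t)\mp1|\le2|t\mp1|,\qquad\operatorname{dist}\big(\psi(t),[-1,1]\big)\le|t|.$$

By Lemma 1, the vector with entries $\psi(\tilde w_i(\infty)/B)$ lies in $\operatorname{range}\mathbf X$. By these inequalities, its distance from $\partial\|\mathbf w^*\|_1$ is at most $2\|\tilde{\mathbf w}(\infty)-\mathbf w^*\|/B$. This gives the stated value of $c$. It is positive because the subdifferential is compact and does not meet $\operatorname{range}\mathbf X$. ∎

## F Auxiliary Lemmas

**Proof of Lemma 1.** The link $\varphi_i$ is analytic, nondecreasing and nonconstant, so it is strictly increasing.

If the right endpoint of $J_i$ is finite, then $S\to\infty$ there for some chain. By (3), both $\varphi_i$ and $\Lambda_i(\mu):=\int_0^\mu\varphi_i$ tend to $+\infty$. If the endpoint is infinite, choose a chain with $\beta(\mu_1)>0$ for some $\mu_1$. For $\mu\ge\mu_1$ we have $\beta'(\mu)\ge P'(S(\mu_1))>0$, so again $\varphi_i\to+\infty$. The left endpoint is symmetric. Hence $\varphi_i$ is onto $\mathbb R$.

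Let $\mathbf w^\circ$ be the constrained minimizer, and put

$$V(\boldsymbol\mu)=\sum_i\big(\Lambda_i(\mu_i)-w_i^\circ\mu_i\big).$$

Each summand tends to $+\infty$ at both ends of $J_i$. So $V$ has compact sublevel sets in $\prod_iJ_i$. Consider the equation

$$\dot{\boldsymbol\mu}=\frac1N\mathbf X\big(\mathbf y-\mathbf X^\top\varphi(\boldsymbol\mu)\big),\qquad\boldsymbol\mu(0)=0,$$

where $\varphi$ acts coordinate-wise. Along it $\dot V=-2\mathcal L$. The solution therefore exists for all time and stays in a compact set, and $\int_0^\infty\mathcal L<\infty$.

The weights $U(\mu_i(t))$ solve the gradient flow equation, so by uniqueness they are the gradient flow. The loss is nonincreasing, and hence tends to $0$. Every limit point $\bar{\boldsymbol\mu}$ lies in $\operatorname{range}\mathbf X$ and satisfies $\mathbf X^\top\varphi(\bar{\boldsymbol\mu})=\mathbf y$. These are the KKT conditions, so $\varphi(\bar{\boldsymbol\mu})=\mathbf w^\circ$. ∎

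**Lemma 2.** *Suppose that cumulant functions of infinitely divisible variables $Z_n$ converge pointwise to a finite function on an open interval $J\ni0$. Then the limit agrees on $J$ with an infinitely divisible cumulant function, and all derivatives converge on $J$.*

*Proof.* Bounded exponential moments on both sides of $0$ make the laws tight. Every weak subsequential limit is infinitely divisible (Sato, 1999, Lemma 7.8). For $\mu\in J$, bounded exponential moments on both sides of $\mu$ make $Z_n^je^{\mu Z_n}$ uniformly integrable for large $n$, for each $j\ge0$. So the moment generating functions and their derivatives converge along the subsequence. Their limits do not depend on the subsequence. ∎

**Lemma 3.** *Let $d\ge2$, and let $Q$ be a separable regularizer with links $\varphi_i$ on intervals $J_i$. For a sequence of networks with links $\varphi_i^n$, the following are equivalent.*

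- *(a) The learned predictors converge to the constrained minimizer of $Q$ on every dataset.*
- *(b) They do so on every dataset with one sample.*
- *(c) There are $c_n>0$ such that, for all $i$ and $\mu\in J_i$, the value $\varphi_i^n(\mu/c_n)$ is eventually defined and tends to $\varphi_i(\mu)$.*

*Proof.* Let $Q^n=\sum_iq_i^n$ be the regularizers from Lemma 1. We first show that (c) is equivalent to

$$c_n(q_i^n)'(w)\to q_i'(w)\quad\text{at every point where }q_i\text{ is differentiable}.\tag{14}$$

Assume (14), and choose differentiability points $w_1<\varphi_i(\mu)<w_2$. Then $q_i'(w_1)<\mu<q_i'(w_2)$. So eventually $\varphi_i^n(\mu/c_n)$ is defined and lies in $(w_1,w_2)$.

Assume (c), and choose $\mu_1<q_i'(w)<\mu_2$ in $J_i$. Then $\varphi_i(\mu_1)<w<\varphi_i(\mu_2)$. So eventually $c_n(q_i^n)'(w)\in(\mu_1,\mu_2)$.

*(c) implies (a).* By (14) and monotonicity, $c_n(Q^n-Q^n(0))\to Q-Q(0)$ locally uniformly. Within the set of interpolators, take a small sphere around the minimizer of $Q$. The minimum of $Q$ on the sphere exceeds its value at the center. The same holds for $Q^n$ when $n$ is large. By convexity, the constrained minimizer of $Q^n$ lies inside the sphere.

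*(a) implies (b)* trivially.

*(b) implies (c).* Fix $i\ne j$ and differentiability points $w,w'$ of $q_i,q_j$. Put

$$\mathbf g=\big(q_i'(w),q_j'(w')\big),\qquad\mathbf g_n=\big((q_i^n)'(w),(q_j^n)'(w')\big),$$

and suppose that $\mathbf g\ne0$. Take $\mathbf v\in\mathbb R^2$ with $\langle\mathbf v,\mathbf g\rangle>0$. The sample $v_2\mathbf e_i-v_1\mathbf e_j$ with label $v_2w-v_1w'$ restricts coordinates $(i,j)$ to the line $(w,w')+t\mathbf v$, and leaves the others free.

On this line, $Q$ is minimized at some $t<0$. By (b), so is $Q^n$ for large $n$. Hence $\langle\mathbf v,\mathbf g_n\rangle>0$. Applying this to $\mathbf v=\varepsilon\mathbf g\pm\mathbf g^\perp$ for every $\varepsilon>0$ gives

$$\frac{\mathbf g_n}{\|\mathbf g_n\|}\to\frac{\mathbf g}{\|\mathbf g\|}.\tag{15}$$

Choose $w_0$ with $q_1'(w_0)>0$, and set $c_n=q_1'(w_0)/(q_1^n)'(w_0)$. By (15), this is positive for large $n$, and (14) holds for every coordinate other than the first. Applying (15) once more, with a point at which $q_2'>0$, gives (14) for the first coordinate. ∎
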